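# Finite length and maximal regularity of inertial iterations for systems of angle-bounded monotone variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods for systems of split monotone variational inclusions are often analysed under a summability condition on the steps, which is either assumed or enforced by reducing the inertia. We ask when summability follows from the iteration itself. Let $W$ be the fixed-step forward–backward sweep of a finite system of angle-bounded operators, a class that contains all convex subdifferentials, and suppose that $W$ has a fixed point. In any Hilbert space and for $1<p<\infty$, we bound the $\ell^p$ norm of the steps of an arbitrary sequence by its initial distance to the fixed points and the $\ell^p$ norm of the errors $x_{n+1}-Wx_n$. In finite dimensions we also prove this for $p=1$. No error bound or Łojasiewicz inequality is assumed. It follows that, in $\mathbb R^d$, the successive sweeps of cyclic projections onto any finite number of closed convex sets form a sequence of finite length whenever a cycle exists. The same holds for the split system with summable errors and with uncapped inertia converging to a value in the usual stability range. We also obtain $L^p$ maximal regularity for angle-bounded evolution inclusions. Examples show that the uniform length bound fails for general monotone operators, in infinite dimensions, and for self-adaptive step sizes.

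**MSC:** 47H05; 47H09; 47J25; 65K15; 90C25

**Keywords:** System of monotone variational inclusion problems; Inertial technique; Finite length; Maximal regularity; Cyclic projections

## 1 Introduction

A split problem couples conditions in two real Hilbert spaces $H_1,H_2$ through a bounded linear operator $A:H_1\to H_2$. The split feasibility problem [15] and the split monotone variational inclusion problem [23] are the basic examples. Chang et al. [16] introduced the following system: find $x^*\in H_1$ such that

$$
0\in h_i(x^*)+B_i(x^*)\quad(1\le i\le m),\qquad 0\in g_j(Ax^*)+D_j(Ax^*)\quad(1\le j\le k).\tag{1.1}
$$

Here $B_i,D_j$ are maximal monotone and $h_i,g_j$ are $\phi$-inverse strongly monotone. With $J^B_\lambda=(I+\lambda B)^{-1}$, put

$$
\begin{aligned}
U&=J_\lambda^{B_1}(I-\lambda h_1)\circ\cdots\circ J_\lambda^{B_m}(I-\lambda h_m),\\
T&=J_\lambda^{D_1}(I-\lambda g_1)\circ\cdots\circ J_\lambda^{D_k}(I-\lambda g_k),\\
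W&=U\circ\bigl(I+\gamma A^*(T-I)A\bigr).
\end{aligned}\tag{1.2}
$$

We call $W$ the *sweep* of the system. Given a contraction $f$, the method of [16] is

$$
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)Ww_n,\tag{1.3}
$$

and its convergence theorem assumes

$$
\sum_n\theta_n\|x_n-x_{n-1}\|<\infty.\tag{1.4}
$$

For $m=k=1$, Yao et al. [25] cap $\theta_n$ so that $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$. Alakoya, Uzor, Mewomo and Yao [2] asked whether these two conditions can be dispensed with. They proved strong convergence of a self-adaptive method, with an additional fixed-point constraint, under a cap that gives $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

**Remark 1.1** All three papers impose smallness on the inertial term. They do not determine how small the steps are when nothing is imposed. For constant positive inertia, (1.4) says that the sequence has *finite length*. Fejér-type arguments give only square summability.

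This leads to the following question.

> *How summable are the steps of an inexact or inertial iteration of the sweep (1.2)? In particular, when does (1.4) hold automatically?*

Finite length is understood mainly for descent methods. Bounded gradient curves of convex functions on $\mathbb R^d$ have finite length [22, 17]. The reason is that they are *self-contracted*: the distance to any later point decreases until that point is reached. Böhm and Daniilidis [8] proved this property for proximal gradient sequences with short steps and for alternating projections onto two sets; see also [21]. It is lost for long steps, as the gradient step $x\mapsto-\frac34x$ shows, and it can fail for sweeps through many sets. The Łojasiewicz approach is also unavailable, because its inequality can fail for smooth convex functions [9] and cycles of three or more projections have no variational characterization [5]. For linear subspaces under a regularity assumption, finite length was proved in [20].

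In Hilbert spaces, the steps of exact cyclic projections are $o(n^{-1})$ for subspaces [4]. For intersecting convex sets, Reich and Zalas [24, Theorem 3.2] give $o(n^{-1/2})$. An estimate of the steps by the errors in the same norm is called *maximal regularity*. For linear analytic problems in Hilbert spaces it holds for $1<p<\infty$, by de Simon [19] in continuous time and Blunck [7] in discrete time. For nonlinear subgradient flows the case $p=2$ is due to Brezis [10, Theorem 3.6].

We answer the question when the operators in (1.1) are angle-bounded (Definition 2.1), $0<\lambda<2\phi$, $\gamma>0$, $\gamma\|A\|^2\le1$, and $W$ has a fixed point $q$. The system itself may be inconsistent. For **every** finite sequence $x_0,\dots,x_N$ in $H_1$ we prove

$$
\sum_{n<N}\|x_{n+1}-x_n\|^p\le C\Bigl(\|x_0-q\|^p+\sum_{n<N}\|x_{n+1}-Wx_n\|^p\Bigr)\tag{1.5}
$$

in the following two cases:

- $1<p<\infty$ and $H_1$ is arbitrary (Theorem 4.4);
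- $p=1$ and $\dim H_1<\infty$ (Theorem 4.7).

The constant depends only on $p$, $m+k$, $\lambda/\phi$, the angle bound and, when $p=1$, the dimension. Theorem 4.9 carries these estimates over to uncapped inertia in the usual stability range. In particular, (1.4) is automatic in that range when $\dim H_1<\infty$ and there is no viscosity term.

To our knowledge, finite length is new already for exact cyclic projections onto three general convex sets, and (1.5) with $p\ne2$ is new already for the proximal mapping of a general convex function. We keep $\gamma$ fixed and omit the quasipseudocontractive constraint of [2]. Example 6.3 explains both choices.

Section 2 introduces the relevant class of mappings, and Sect. 3 states the method. The estimates are proved in Sect. 4 and applied in Sect. 5. Section 6 contains counterexamples, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}W$ is the fixed-point set of $W$. From now on, $C$ without arguments denotes an absolute constant, which may change from line to line. A mapping $h$ is *$\phi$-inverse strongly monotone* if $\langle hx-hy,x-y\rangle\ge\phi\|hx-hy\|^2$ for all $x,y$.

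For triples $\mathbf u=(u_1,u_2,u_3)$ and $\mathbf x=(x_1,x_2,x_3)$ in $H^3$, define

$$
[\mathbf u,\mathbf x]=\sum_{i<j}\langle u_i-u_j,x_i-x_j\rangle,\qquad |\mathbf x|=[\mathbf x,\mathbf x]^{1/2},
$$

$$
\omega(\mathbf u,\mathbf x)=\langle u_2-u_1,x_3-x_2\rangle-\langle u_3-u_2,x_2-x_1\rangle .
$$

The form $\omega$ is bilinear and changes sign when two indices are exchanged in both triples. Moreover,

$$
\omega(\mathbf x,\mathbf x)=0,\qquad|\omega(\mathbf u,\mathbf x)|\le|\mathbf u|\,|\mathbf x|.\tag{2.1}
$$

Mappings act on triples componentwise.

**Definition 2.1** Let $\sigma\ge1$. A monotone operator $B$ is *$\sigma$-angle-bounded* if $|\omega(\mathbf u,\mathbf x)|\le\sigma[\mathbf u,\mathbf x]$ whenever $u_i\in Bx_i$ for $i=1,2,3$.

**Remark 2.2** With indices modulo 3,

$$
[\mathbf u,\mathbf x]-\omega(\mathbf u,\mathbf x)=2\sum_i\langle u_i,x_i-x_{i+1}\rangle .
$$

Hence every 3-cyclically monotone operator, and so every convex subdifferential, is 1-angle-bounded. By (2.1), a $\mu$-strongly monotone $L$-Lipschitz operator is $L/\mu$-angle-bounded. Sums of $\sigma$-angle-bounded operators are $\sigma$-angle-bounded. Brezis and Browder [11] define angle-boundedness by $\langle u_1-u_2,x_2-x_3\rangle\le\sigma\langle u_1-u_3,x_1-x_3\rangle$. Summing over cyclic permutations shows that their condition implies ours.

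For $W:H\to H$ and $G=I-W$, write

$$
\delta_W(x,y)=\|x-y\|^2-\|Wx-Wy\|^2=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2,
$$

and $\delta_W(\mathbf x)=\sum_{i<j}\delta_W(x_i,x_j)$.

**Definition 2.3** Let $\kappa\ge1$. We write $W\in\mathcal A_\kappa$ if, for all $x,y\in H$ and $\mathbf x\in H^3$,

- (A1) $\|Gx-Gy\|^2\le\kappa\,\delta_W(x,y)$;
- (A2) $|\omega(G\mathbf x,\mathbf x)|\le\kappa\,\delta_W(\mathbf x)$.

Condition (A1) says that $W$ is averaged, so $W$ is nonexpansive.

**Lemma 2.4** *The following statements hold.*

1. *If $B$ is maximal monotone and $\sigma$-angle-bounded, then $J^B_\lambda\in\mathcal A_\sigma$ for all $\lambda>0$, and (A1) holds with constant $1$.*
2. *If $h$ is $\phi$-inverse strongly monotone and $\sigma$-angle-bounded and $0<\lambda<2\phi$, then $I-\lambda h\in\mathcal A_{2\sigma\phi/(2\phi-\lambda)}$, and (A1) holds with constant $\lambda/(2\phi-\lambda)$.*
3. *If $W_1\in\mathcal A_{\kappa_1}$ and $W_2\in\mathcal A_{\kappa_2}$, then $W_2W_1\in\mathcal A_{\kappa_1+\kappa_2}$.*
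4. *If $T\in\mathcal A_\kappa$ on $H_2$, $\gamma>0$ and $\gamma\|A\|^2\le1$, then $V=I+\gamma A^*(T-I)A\in\mathcal A_\kappa$ on $H_1$.*

*Statements 3 and 4 also hold for (A1) alone, with arbitrary positive constants.*

*Proof* We write $\Delta$ for the difference of the values at two points.

1. Let $y=J^B_\lambda x$ and $r=x-y\in\lambda By$. Then $\delta=\|\Delta r\|^2+2\langle\Delta r,\Delta y\rangle$, and both terms are nonnegative. Also $|\omega(\mathbf r,\mathbf x)|=|\omega(\mathbf r,\mathbf y)|\le\sigma[\mathbf r,\mathbf y]\le\frac\sigma2\delta(\mathbf x)$.

2. Here $G=\lambda h$ and $\|\Delta G\|^2\le(\lambda/\phi)\langle\Delta G,\Delta x\rangle$. Thus $\delta\ge(2-\lambda/\phi)\langle\Delta G,\Delta x\rangle$, which gives both conditions.

3. Put $y=W_1x$, $r=x-y$ and $r'=y-W_2y$. Then $\delta_{W_2W_1}=\delta_1+\delta_2$, where $\delta_1$ is $\delta_{W_1}$ at the points $x$ and $\delta_2$ is $\delta_{W_2}$ at the points $y$. We have
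$$
\|\Delta r+\Delta r'\|^2\le\bigl(\sqrt{\kappa_1\delta_1}+\sqrt{\kappa_2\delta_2}\bigr)^2\le(\kappa_1+\kappa_2)(\delta_1+\delta_2).
$$
For triples, $\omega(\mathbf r+\mathbf r',\mathbf x)=\omega(\mathbf r,\mathbf x)+\omega(\mathbf r',\mathbf y)+\omega(\mathbf r',\mathbf r)$. By (2.1), its modulus is at most
$$
\kappa_1\delta_1+\kappa_2\delta_2+\sqrt{\kappa_1\kappa_2\delta_1\delta_2}\le(\kappa_1+\kappa_2)(\delta_1+\delta_2).
$$

4. Put $r=(I-T)Ax$. Since $\|\gamma A^*\Delta r\|^2\le\gamma\|\Delta r\|^2$, we have
$$
\delta_V(x,y)\ge\gamma\,\delta_T(Ax,Ay).\tag{2.2}
$$
These two inequalities give (A1). Condition (A2) follows from (2.2) and $\omega(\gamma A^*\mathbf r,\mathbf x)=\gamma\,\omega(\mathbf r,A\mathbf x)$. □

## 3 Proposed method

We make the following assumptions. The case $k=0$, with $T=I$, is allowed.

- (H1) The operators $B_i,D_j$ are maximal monotone, $h_i,g_j$ are $\phi$-inverse strongly monotone, and all of them are $\sigma$-angle-bounded.
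- (H2) $0<\lambda<2\phi$, $\gamma>0$ and $\gamma\|A\|^2\le1$.
- (H3) The sweep $W$ in (1.2) has a fixed point.

Let $\Gamma$ be the solution set of (1.1), and put $\nu_0=\dfrac{2\phi-\lambda}{2\phi(m+k)}$. Let $\nu>0$ be any number such that

$$
\nu\|Gx-Gy\|^2\le\delta_W(x,y)\qquad\text{for all }x,y.\tag{3.1}
$$

By Lemma 3.2 below, $\nu=\nu_0$ is always possible. The condition on the inertia is:

- (C) $\theta_n\ge0$ and $\theta_n\to\theta\in[0,1)$, where $\theta(1+\theta)<\nu(1-\theta)^2$.

**Algorithm 1**

*Step 0.* Choose $x_0,x_1\in H_1$ and set $n=1$.

*Step 1.* Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Compute, with an error $e_n\in H_1$,
$$
x_{n+1}=U\bigl(w_n+\gamma A^*(T-I)Aw_n\bigr)+e_n .
$$
Increase $n$ by one and go to Step 1.

**Remark 3.1** The iteration is (1.3) without viscosity and with errors; what is new is its analysis. The numbers $\theta_n$ can be fixed in advance. Condition (C) is the usual stability range for averaged mappings. For $\nu=1$ it is the range $\theta<1/3$ of Alvarez and Attouch [3].

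**Lemma 3.2** *Under (H1) and (H2), $W\in\mathcal A_\kappa$ with $\kappa=2\sigma/\nu_0$, and (3.1) holds with $\nu=\nu_0$. If $\Gamma\neq\emptyset$, then $\operatorname{Fix}W=\Gamma$, so (H3) holds.*

*Proof* The constants are obtained by adding those of Lemma 2.4. A point $q$ lies in $\Gamma$ exactly when each forward–backward factor of $U$ fixes $q$ and each such factor of $T$ fixes $Aq$. Thus $\Gamma\subset\operatorname{Fix}W$.

Let $q\in\Gamma$ and $x\in\operatorname{Fix}W$. Then $\delta_W(x,q)=0$. Additivity of $\delta$ and (2.2) give $\delta_T(Ax,Aq)=0$ and $\delta_U(Vx,q)=0$. Applying (A1) to the forward–backward factors of $T$ in turn shows that each fixes $Ax$. Hence $Vx=x$, and the same argument applies to the factors of $U$. □

## 4 Convergence analysis

Until Lemma 4.8, $W$ is any mapping of class $\mathcal A_\kappa$ on $H$, with $q\in\operatorname{Fix}W$ and $G=I-W$. The *steps* and *errors* of a sequence $(x_n)$ are

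$$
v_n=x_{n+1}-x_n,\qquad e_n=x_{n+1}-Wx_n .
$$

Note that $Gx_n=e_n-v_n$.

### 4.1 Estimates in Hilbert spaces

Call $(x_n)_{n\in\mathbb Z}$ *admissible* if $x_n=q$ for $n<0$ and $e_n=0$ for all large $n$. Then $v\in\ell^2(\mathbb Z;H)$, because (A1) gives $\|v_n\|^2\le\kappa(\|x_n-q\|^2-\|x_{n+1}-q\|^2)$ for large $n$.

For a sequence $a$ and an integer $\tau\ge1$, set

$$
\Delta_\tau a_n=a_{n+\tau}-a_n,\qquad S_\tau a_n=\sum_{j=0}^{\tau-1}a_{n+j},\qquad M_\tau a_n=\frac1{2\tau}\sum_{j=-\tau}^{\tau-1}a_{n+j}.
$$

The first lemma replaces the energy identity of a gradient flow. It applies (A2) at all dyadic time scales.

**Lemma 4.1** *Let $(x_n)$ be admissible and let $R$ be a power of two. Let $\chi:\mathbb Z\to[0,1]$ satisfy $|\chi_{n+1}-\chi_n|\le\eta$. Let $J$ be the set of integers within distance $R$ of the support of $\chi$, and put $\mathcal E=\sum_{n\in J}(\|v_n\|^2+\|e_n\|^2)$. Then*

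$$
\|\chi(v-M_Rv)\|_2^2\le C\kappa\bigl(\|\chi v\|_2\|\chi e\|_2+\eta R\,\mathcal E\bigr).\tag{4.1}
$$

*In particular,*

$$
\|v\|_2\le C\kappa\|e\|_2.\tag{4.2}
$$

*Proof* For arbitrary $a,b\in\ell^2(\mathbb Z;H)$, put $r=b-a$ and define the following quadratic forms in $(a,b)$:

$$
\begin{aligned}
\delta_n^\tau&=2\langle\Delta_\tau r_n,S_\tau a_n\rangle-\|\Delta_\tau r_n\|^2,\\
\omega_n^\tau&=\langle\Delta_\tau r_n,S_\tau a_{n+\tau}\rangle-\langle\Delta_\tau r_{n+\tau},S_\tau a_n\rangle,\\
Q_n^0&=\|\Delta_1r_n\|^2-\kappa\delta_n^1,\\
Q_n^\tau&=-\omega_n^\tau-\kappa(\delta_n^\tau+\delta_{n+\tau}^\tau+\delta_n^{2\tau}).
\end{aligned}
$$

If $(a,b)=(v,e)$, then $r_n=Gx_n$ and $S_\tau a_n=x_{n+\tau}-x_n$. So (A1), and (A2) for the triple $(x_n,x_{n+\tau},x_{n+2\tau})$, give

$$
Q_n^0(v,e)\le0,\qquad Q_n^\tau(v,e)\le0.\tag{4.3}
$$

In the rest of the proof $\tau$ runs through $1,2,4,\dots$. Set

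$$
\mathcal Q(a,b)=\frac14\sum_nQ_n^0+\sum_{\tau<R}\frac1{4\tau}\sum_nQ_n^\tau .
$$

*A lower bound for arbitrary $(a,b)$.* Shifting indices gives

$$
\sum_n\omega_n^\tau=\sum_n\langle r_n,\,S_\tau a_n+S_\tau a_{n-\tau}-S_\tau a_{n+\tau}-S_\tau a_{n-2\tau}\rangle=4\tau\langle r,(M_\tau-M_{2\tau})a\rangle .
$$

With $\Sigma_\tau=\sum_n\delta_n^\tau$, it follows that

$$
\mathcal Q(a,b)=\tfrac14\|\Delta_1r\|_2^2+\langle a-b,(M_1-M_R)a\rangle-\kappa\sum_{\tau\le R}c_\tau\frac{\Sigma_\tau}\tau\tag{4.4}
$$

for some $c_\tau\in[0,1]$.

Since $\delta_n^\tau=\|S_\tau a_n\|^2-\|S_\tau a_{n+1}-\Delta_\tau b_n\|^2$, Plancherel's theorem gives

$$
\Sigma_\tau\le2\sum_n\langle\Delta_\tau b_n,S_\tau a_{n+1}\rangle\le2\int_{|z|=1}\frac{|z^\tau-1|^2}{|z-1|}\|\hat a(z)\|\,\|\hat b(z)\|\,\frac{|dz|}{2\pi}.
$$

Writing $s=|z-1|$, we have

$$
\sum_\tau\frac{|z^\tau-1|^2}{\tau s}\le\sum_\tau\min\Bigl\{\tau s,\frac4{\tau s}\Bigr\}\le8 .
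$$

Hence the last sum in (4.4) is at most $16\|a\|_2\|b\|_2$.

Next, $\frac14\|\Delta_1a\|_2^2=\langle a,a-M_1a\rangle$, so
$$
\tfrac14\|\Delta_1r\|_2^2\ge\langle a,a-M_1a\rangle-2\|a\|_2\|b\|_2 .
$$
Each $M_\tau$ has norm at most one on $\ell^2$. We conclude that

$$
\mathcal Q(a,b)\ge\langle a,a-M_Ra\rangle-20\kappa\|a\|_2\|b\|_2\ge\tfrac12\|a-M_Ra\|_2^2-20\kappa\|a\|_2\|b\|_2.\tag{4.5}
$$

*An upper bound for $(\chi v,\chi e)$.* For $\tau<R$, the form $Q_n^\tau(a,b)$ is a linear combination of terms $\langle\xi_{n+i},\xi'_{n+j}\rangle$, where $\xi,\xi'\in\{a,b\}$ and $0\le i,j\le2\tau\le R$. The coefficients do not depend on $n$, and their moduli sum to at most $C\kappa\tau$.

Passing from $(v,e)$ to $(\chi v,\chi e)$ multiplies such a term by $\chi_{n+i}\chi_{n+j}$. This factor differs from $\chi_n^2$ by at most $4\tau\eta$, and the difference vanishes unless $n+i,n+j\in J$. By (4.3) and the Cauchy–Schwarz inequality,

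$$
\sum_nQ_n^\tau(\chi v,\chi e)\le\sum_n\chi_n^2Q_n^\tau(v,e)+C\kappa\tau^2\eta\mathcal E\le C\kappa\tau^2\eta\mathcal E .
$$

In the same way $\sum_nQ^0_n(\chi v,\chi e)\le C\kappa\eta\mathcal E$. Therefore $\mathcal Q(\chi v,\chi e)\le C\kappa R\eta\mathcal E$.

Finally,
$$
\|M_R(\chi v)-\chi M_Rv\|_2^2\le\min\{1,R\eta\}^2\mathcal E\le R\eta\mathcal E .
$$
Together with (4.5), these bounds prove (4.1).

For (4.2), take $\chi\equiv1$ and $\eta=0$, and let $R\to\infty$. Here $M_Rv\to0$ in $\ell^2$, as one sees by approximating $v$ with finitely supported sequences. □

The next lemma is a nonlinear substitute for the Calderón–Zygmund decomposition [14]. We let a second sequence pursue $(x_n)$ using errors of bounded size.

**Lemma 4.2** *For every admissible sequence and every $s>0$,*

$$
\#\{n:\|v_n\|>\kappa s\}\le\frac Cs\sum_{\|e_n\|>s/2}\|e_n\|+\frac C{s^2}\sum_{\|e_n\|\le s}\|e_n\|^2.\tag{4.6}
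$$

*Proof* Let $\Pi$ be the projection onto the closed ball of radius $s$ about $0$. Put $y_n=q$ for $n<0$, and define

$$
y_{n+1}=Wy_n+\tilde e_n,\qquad\tilde e_n=\Pi(x_{n+1}-Wy_n).
$$

The distances $\rho_n=\|x_n-y_n\|$ satisfy

$$
\rho_{n+1}+\|\tilde e_n\|=\|x_{n+1}-Wy_n\|\le\rho_n+\|e_n\|.\tag{4.7}
$$

On the set $E=\{n:\rho_{n+1}>0\}$ we have $\|\tilde e_n\|=s$. Since $e$ has finite support, (4.7) shows that $E$ is finite. Hence $(y_n)$ is admissible.

At the first index of a maximal block of consecutive elements of $E$ we have $\rho_n=0$. Summing (4.7) over these blocks gives $s\,\#E\le\sum_{n\in E}\|e_n\|$. Therefore

$$
\#E\le\frac2s\sum_{\|e_n\|>s/2}\|e_n\|.
$$

For $n\notin E\cup(E+1)$, we have $y_{n+1}-y_n=v_n$, $\tilde e_n=e_n$ and $\|e_n\|\le s$. Chebyshev's inequality and (4.2), applied to $(y_n)$, now give

$$
\#\{n:\|v_n\|>\kappa s\}\le2\,\#E+\frac{C}{s^2}\Bigl(2s^2\,\#E+\sum_{\|e_n\|\le s}\|e_n\|^2\Bigr).
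$$

This proves (4.6). □

For $p>2$ we use the level-set technique of Caffarelli and Peral [13], in the stopping-time form of Acerbi and Mingione [1].

**Lemma 4.3** *Let $(x_n)$ be admissible, let $0<\varepsilon\le\frac12$, and put $\psi_n=\|v_n\|^2+\varepsilon^{-2}\|e_n\|^2$. Then, for every $s>0$,*

$$
\sum_{\|v_n\|>42s}\|v_n\|^2\le C\kappa\varepsilon\sum_{\psi_n>s^2/2}\psi_n.\tag{4.8}
$$

*Proof* For an integer interval $I$ of odd cardinality and an odd number $l$, let $lI$ be the concentric interval with $l\,\#I$ elements.

Since $\psi\in\ell^1$, only finitely many $n$ satisfy $\psi_n>s^2$. Each of them is the centre of a largest interval on which the mean of $\psi$ exceeds $s^2$. Selecting greedily by length, we obtain disjoint intervals $I$ of this kind whose enlargements $3I$ cover $\{n:\psi_n>s^2\}$.

Fix one of them and put $L=\#I$. By maximality, $\sum_{7I}\psi_n\le7Ls^2$. Hence

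$$
\sum_{7I}\|v_n\|\le7Ls,\qquad\sum_{7I}\|e_n\|\le7\varepsilon Ls .
$$

Suppose that $\{n,\dots,n+\tau-1\}\subset5I$, and let $i$ be one of the first $L$ elements of $7I$. Nonexpansiveness gives

$$
\|x_{n+\tau}-x_n\|\le\|x_{i+\tau}-x_i\|+2\sum_{j\in7I}\|e_j\|.
$$

Averaging over $i$, we find that

$$
\|x_{n+\tau}-x_n\|\le7\tau s+14\varepsilon Ls\le21\tau s\qquad\text{if }\tau\ge\varepsilon L.\tag{4.9}
$$

We claim that

$$
\sum_{n\in3I,\ \|v_n\|>42s}\|v_n\|^2\le C\kappa\varepsilon Ls^2.\tag{4.10}
$$

If $\varepsilon L\le1$, then (4.9) with $\tau=1$ shows that the sum is empty.

Otherwise choose a power of two $R$ with $\varepsilon L\le R<2\varepsilon L\le L$. By (4.9) with $\tau=2R$, we have $\|M_Rv_n\|\le21s$ on $3I$. The left side of (4.10) is therefore at most $4\sum_{3I}\|v_n-M_Rv_n\|^2$. Apply Lemma 4.1 with
$$
\chi_n=\max\{0,\,1-\operatorname{dist}(n,3I)/L\},\qquad\eta=1/L .
$$
Then $J\subset7I$, $\eta R\le2\varepsilon$, $\mathcal E\le7Ls^2$ and $\|\chi v\|_2\|\chi e\|_2\le7\varepsilon Ls^2$. This proves (4.10).

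Finally, $Ls^2<\sum_I\psi_n$ implies $Ls^2\le2\sum_{n\in I,\ \psi_n>s^2/2}\psi_n$. Summing (4.10) over the selected intervals gives (4.8). □

We can now prove the first main result.

**Theorem 4.4** *Let $H$ be a real Hilbert space, $W\in\mathcal A_\kappa$ and $q\in\operatorname{Fix}W$. For every sequence $x_0,\dots,x_N$ in $H$ and every $1<p<\infty$,*

$$
\sum_{n<N}\|x_{n+1}-x_n\|^p\le C(\kappa,p)\Bigl(\|x_0-q\|^p+\sum_{n<N}\|x_{n+1}-Wx_n\|^p\Bigr).\tag{4.11}
$$

*Moreover, for every $t>0$,*

$$
\#\{n<N:\|x_{n+1}-x_n\|>t\}\le\frac{C\kappa}t\Bigl(\|x_0-q\|+\sum_{n<N}\|x_{n+1}-Wx_n\|\Bigr).\tag{4.12}
$$

*Proof* Set $x_n=q$ for $n<0$ and $x_{n+1}=Wx_n$ for $n\ge N$. The extended sequence is admissible, and its only additional error is $e_{-1}=x_0-q$.

Inequality (4.12) follows from (4.6) with $s=t/\kappa$. The case $p=2$ of (4.11) is (4.2).

For $1<p<2$, multiply (4.6) by $ps^{p-1}$ and integrate over $s>0$. This gives

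$$
\kappa^{-p}\|v\|_p^p\le Cp\Bigl(\frac{2^{p-1}}{p-1}+\frac1{2-p}\Bigr)\|e\|_p^p .
$$

For $p>2$, multiply (4.8) by $(p-2)s^{p-3}$ and integrate. This gives

$$
42^{2-p}\|v\|_p^p\le C\kappa\varepsilon\,2^{(p-2)/2}\sum_n\psi_n^{p/2}\le C\kappa\varepsilon\,2^{p-2}\bigl(\|v\|_p^p+\varepsilon^{-p}\|e\|_p^p\bigr).
$$

Here $\|v\|_p\le\|v\|_2<\infty$. Choose $\varepsilon\le\frac12$ with $C\kappa\varepsilon\,84^{p-2}\le\frac12$ and absorb the first term on the right. □

### 4.2 Finite length

We first show that an exact orbit cannot travel far and then return close to its starting point.

**Lemma 4.5** *There is a number $K$ with $1\le K\le C\kappa$ such that*

$$
\|x-W^sx\|\le K\|x-W^tx\|\qquad(x\in H,\ 0\le s\le t).\tag{4.13}
$$

*Proof* We may assume $t\ge2$. Put $\varepsilon=\|x-W^tx\|$ and $\rho=\|GW^tx\|$.

Consider the periodic sequence $x_n=W^{\,n\bmod t}x$ for $0\le n\le jt$. The norms of its errors sum to $j\varepsilon$. Since $\|GW^nx\|$ is nonincreasing in $n$, at least $j(t-1)\ge jt/2$ of its steps have norm at least $\rho$. By (4.12),

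$$
\tfrac12jt\rho\le C\kappa(\|x-q\|+j\varepsilon).
$$

Letting $j\to\infty$ gives $t\rho\le C\kappa\varepsilon$. Hence

$$
\|x-W^sx\|\le\|x-W^tx\|+\|W^tx-W^{t+s}x\|+\|W^{t+s}x-W^sx\|\le2\varepsilon+s\rho\le C\kappa\varepsilon .\qquad\square
$$

In finite dimensions, this confines the whole orbit to a pointed cone with vertex at its starting point.

**Lemma 4.6** *Let $\dim H=d$ with $1\le d<\infty$, and put $c=(1+2K)^{-d-1}$. For every $x\in H$ there is a unit vector $\xi$ such that*

$$
\langle\xi,x-W^sx\rangle\ge c\,\|x-W^sx\|\qquad\text{for all }s\ge1.\tag{4.14}
$$

*Proof* We may assume $x\notin\operatorname{Fix}W$. Put $a_s=x-W^sx$. By (4.13), $a_s\neq0$ for $s\ge1$. Let $u_s=a_s/\|a_s\|$.

Fix $t\ge1$ and set $\mu=1/(2K^2t)$. Let $y$ be the fixed point of the contraction $z\mapsto(\mu x+Wz)/(1+\mu)$; this is Browder's implicit approximation [12]. Put $b=x-y$. Then $Wy=y-\mu b$, and $b\ne0$ because $x$ is not fixed.

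The inequality $\|W^jx-Wy\|\le\|W^{j-1}x-y\|$ reads $\|b-a_j+\mu b\|\le\|b-a_{j-1}\|$. It implies

$$
\|b-a_j\|^2+2\mu\langle b,b-a_j\rangle\le\|b-a_{j-1}\|^2 .
$$

Sum over $1\le j\le s$, and use $a_0=0$ and $\|a_j\|\le K\|a_s\|$. We obtain

$$
2\langle b,a_s\rangle\ge\|a_s\|^2+2\mu s\|b\|^2-2\mu sK\|b\|\|a_s\|\ge2\|b\|\|a_s\|\bigl(\sqrt{2\mu s}-K\mu s\bigr).
$$

Thus the unit vector $\zeta_t=b/\|b\|$ satisfies

$$
\langle\zeta_t,u_s\rangle\ge\frac1{2K}\sqrt{s/t}\qquad(1\le s\le t).\tag{4.15}
$$

Let $w$ lie in the convex hull of $\{u_s:s\ge1\}$. By Carathéodory's theorem, $w=\sum_{i=0}^d\beta_iu_{t_i}$ with $t_0>\dots>t_d$, $\beta_i\ge0$ and $\sum_i\beta_i=1$. Testing against $\zeta_{t_i}$ and using (4.15) gives

$$
\|w\|\ge\frac{\beta_i}{2K}-\sum_{j<i}\beta_j .
$$

So the numbers $\Lambda_i=\|w\|+\sum_{j<i}\beta_j$ satisfy $\Lambda_{i+1}\le(1+2K)\Lambda_i$. Since $\Lambda_0=\|w\|$ and $\Lambda_{d+1}\ge1$, we get $\|w\|\ge c$.

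The point $w_*$ of least norm in the closed convex hull therefore has $\|w_*\|\ge c$. It also satisfies $\langle w_*,u_s\rangle\ge\|w_*\|^2$ for all $s$. Take $\xi=w_*/\|w_*\|$. □

Passing from a cone condition to a length bound through a finite net of directions is a device from the theory of self-contracted curves; compare [17, 18]. Here nonexpansiveness lets it absorb errors as well.

**Theorem 4.7** *Let $\dim H=d<\infty$, $W\in\mathcal A_\kappa$ and $q\in\operatorname{Fix}W$. For every sequence $x_0,\dots,x_N$ in $H$,*

$$
\sum_{n<N}\|x_{n+1}-x_n\|\le(C\kappa)^{(d+2)^2}\Bigl(\|x_N-x_0\|+\sum_{n<N}\|x_{n+1}-Wx_n\|\Bigr).\tag{4.16}
$$

*The same estimate holds with $\|x_0-q\|$ in place of $\|x_N-x_0\|$.*

*Proof* Let $\mathcal N$ be a $c/2$-net of the unit sphere with at most $(1+4/c)^d$ elements. By (4.14) and (4.13), for each $i<N$ there is $\xi_i\in\mathcal N$ such that

$$
\langle\xi_i,x_i-W^sx_i\rangle\ge\frac c2\|x_i-W^sx_i\|\ge\frac c{2K}\|Gx_i\|\qquad(s\ge1).
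$$

Put $E_n=\sum_{j<n}\|e_j\|$. Nonexpansiveness gives $\|x_j-W^{j-i}x_i\|\le E_j-E_i$ for $j\ge i$. Hence

$$
\frac c{2K}\|Gx_i\|\le\langle\xi_i,x_i-x_j\rangle+E_j-E_i\qquad(i<j\le N).\tag{4.17}
$$

Fix a direction $\xi\in\mathcal N$ that occurs. Let $i_1<\dots<i_l$ be the indices with $\xi_i=\xi$, and set $i_{l+1}=N$. Apply (4.17) to consecutive indices of this list. The right sides telescope, so

$$
\frac c{2K}\sum_{i:\ \xi_i=\xi}\|Gx_i\|\le\|x_{i_1}-x_N\|+E_N .
$$

By (4.13), for every $i\le N$,
$$
\|x_i-x_0\|\le K\|W^Nx_0-x_0\|+E_N\le K\|x_N-x_0\|+(K+1)E_N .
$$
Summing over $\mathcal N$ therefore gives

$$
\sum_{i<N}\|Gx_i\|\le\frac{2K(K+2)}c\Bigl(1+\frac4c\Bigr)^d\bigl(\|x_N-x_0\|+E_N\bigr).
$$

Since $\|v_i\|\le\|Gx_i\|+\|e_i\|$, this proves (4.16). The last assertion follows from $\|x_N-x_0\|\le2\|x_0-q\|+E_N$. □

### 4.3 The inertial method

The class in Definition 2.3 is stable under constant inertia. The norm used below is a version of the Lyapunov function of Alvarez and Attouch [3].

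**Lemma 4.8** *Let $W\in\mathcal A_\kappa$ satisfy (3.1). Let $0<\theta<1$ and $\zeta:=\nu(1-\theta)^2-\theta(1+\theta)>0$. Put*

$$
b=\frac{\theta^2}{1-\theta},\qquad a=\nu(1-\theta)-\frac\theta{1-\theta}>0,
$$

*and give $H\times H$ the Hilbert norm $\|(z,u)\|^2=(1-\theta)\|z\|^2+a\|u\|^2$. Then the mapping*

$$
\mathcal W(z,u)=\Bigl(z-\frac{Gw}{1-\theta},\ \theta u-Gw\Bigr),\qquad w=z-bu,
$$

*belongs to $\mathcal A_{\kappa'}$, where $\kappa'$ depends only on $\kappa,\nu,\theta$.*

*Proof* Write $r=Gw$, and let $\Delta$ denote differences at two points. Let $\delta_W$ be evaluated at the corresponding points $w$. Using $2\langle\Delta r,\Delta w\rangle=\delta_W+\|\Delta r\|^2$, we compute

$$
\begin{aligned}
\delta_{\mathcal W}&=2\langle\Delta r,\Delta z\rangle-\frac{\|\Delta r\|^2}{1-\theta}+a\bigl(\|\Delta u\|^2-\|\theta\Delta u-\Delta r\|^2\bigr)\\
&=\bigl(\delta_W-\nu\|\Delta r\|^2\bigr)+\nu\theta\|\Delta r+(1-\theta)\Delta u\|^2+\zeta\|\Delta u\|^2 .
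\end{aligned}
$$

All three terms in the last line are nonnegative. Hence $\|\Delta u\|^2$, $\|\Delta r\|^2$ and $\delta_W$ are each at most $C(\nu,\theta)\,\delta_{\mathcal W}$.

We have $(I-\mathcal W)(z,u)=\bigl(r/(1-\theta),\,r+(1-\theta)u\bigr)$, so (A1) follows. In the product inner product, the form in (A2) equals

$$
\omega(\mathbf r,\mathbf z)+a\,\omega(\mathbf r,\mathbf u)=\omega(\mathbf r,\mathbf w)+(a+b)\,\omega(\mathbf r,\mathbf u).
$$

Its modulus is at most $\kappa\delta_W(\mathbf w)+(a+b)|\mathbf r||\mathbf u|$, and (A2) follows. □

**Theorem 4.9** *Assume (H1)–(H3) and (C), and let $(x_n)$ be generated by Algorithm 1. Suppose that $1<p<\infty$, or that $p=1$ and $\dim H_1<\infty$. If $\sum_n\|e_n\|^p<\infty$, then*

$$
\sum_n\|x_{n+1}-x_n\|^p<\infty\qquad\text{and}\qquad\sum_n\|x_n-Wx_n\|^p<\infty .
$$

*In the case $p=1$, condition (1.4) holds and $(x_n)$ converges to a fixed point of $W$. This limit solves (1.1) if $\Gamma\neq\emptyset$.*

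*If $\theta_n\equiv\theta$, then for all $N$ and all $q\in\operatorname{Fix}W$,*

$$
\Bigl(\sum_{n=1}^N\|x_{n+1}-x_n\|^p\Bigr)^{1/p}\le C_*\Bigl(\|x_1-q\|+\|x_1-x_0\|+\Bigl(\sum_{n=1}^N\|e_n\|^p\Bigr)^{1/p}\Bigr),\tag{4.18}
$$

*where $C_*$ depends only on $\sigma,\nu_0,\nu,\theta,p$ and, if $p=1$, on $\dim H_1$.*

*Proof* By Lemma 3.2, $W\in\mathcal A_\kappa$. We first prove (4.18). For $\theta=0$ it is Theorem 4.4 or Theorem 4.7.

For $\theta>0$, put $u_n=x_n-x_{n-1}$ and $z_n=x_n+\frac\theta{1-\theta}u_n$. Then $w_n=z_n-bu_n$ and

$$
(z_{n+1},u_{n+1})=\mathcal W(z_n,u_n)+\Bigl(\frac{e_n}{1-\theta},\,e_n\Bigr).
$$

The point $(q,0)$ is fixed by $\mathcal W$. By Lemma 4.8, Theorem 4.4 or Theorem 4.7 bounds the steps of $(z_n,u_n)$. This yields (4.18), because

$$
u_{n+1}=(z_{n+1}-z_n)-\frac\theta{1-\theta}(u_{n+1}-u_n).
$$

For variable $\theta_n$, the sequence satisfies the recursion with constant inertia $\theta$ and errors of norm at most $\|e_n\|+|\theta_n-\theta|\,\|u_n\|$. Start (4.18) at an index beyond which $C_*|\theta_n-\theta|\le\frac12$. The terms involving $u_n$, apart from the first, can then be absorbed on the left for each finite $N$. Hence $(u_n)\in\ell^p$.

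The remaining assertions follow from $\|x_n-Wx_n\|\le\|u_{n+1}\|+\theta_n\|u_n\|+\|e_n\|$, the continuity of $W$ and Lemma 3.2. □

**Remark 4.10** These results compare with earlier work as follows.

1. In finite dimensions and without viscosity, hypothesis (1.4) of [16] becomes a conclusion under (H1)–(H3) and (C). The caps used in [2, 25] are not needed.
2. The length bounds in [8, 17, 21, 22] concern exact descent trajectories. Theorems 4.7 and 4.9 allow several constraints, nonpotential operators, every $\lambda\in(0,2\phi)$, inertia and summable errors.
3. For $p>1$ the errors need not be summable, and the iterates need not be bounded. Such sequences lie outside the scope of quasi-Fejér arguments.

## 5 Applications

### 5.1 Systems of convex minimization problems and cyclic projections

Suppose that $h_i,g_j$ are $1/\phi$-Lipschitz gradients of convex functions, and that $B_i,D_j$ are subdifferentials of proper lower semicontinuous convex functions. Then (1.1) is the system of convex minimization problems in [2, Sect. 5.2], without the fixed-point constraint. By the Baillon–Haddad theorem, the gradients are $\phi$-inverse strongly monotone. Thus (H1) holds with $\sigma=1$. We record the most classical case.

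**Theorem 5.1** *Let $W=P_m\circ\cdots\circ P_1$, where each $P_i$ is the proximal mapping of a proper lower semicontinuous convex function on $\mathbb R^d$, for example the projection onto a nonempty closed convex set. Suppose that $\operatorname{Fix}W\ne\emptyset$. If $x_{n+1}=Wx_n+e_n$, then*

$$
\sum_{n\ge0}\|x_{n+1}-x_n\|\le(Cm)^{(d+2)^2}\Bigl(\operatorname{dist}(x_0,\operatorname{Fix}W)+\sum_{n\ge0}\|e_n\|\Bigr).
$$

*Proof* By Lemma 2.4, $W\in\mathcal A_m$. Apply Theorem 4.7. □

The length is measured between the ends of successive sweeps. There is no such bound for the path through the intermediate projections, as two lines meeting at a small angle show.

### 5.2 The inertial viscosity method

The next result covers the inertial cap of [2]. It requires no monotonicity or bounded variation of the parameters.

**Theorem 5.2** *Assume (H1)–(H3). Let $(x_n)$ satisfy (1.3), where $f$ is a contraction with constant $\rho<1$, $\alpha_n\in(0,1)$, and $|\theta_n|\,\|x_n-x_{n-1}\|\le M\alpha_n$. Suppose that $1<p<\infty$, or that $p=1$ and $\dim H_1<\infty$. Then*

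$$
\sum_{n=1}^N\bigl(\|x_{n+1}-x_n\|^p+\|x_n-Wx_n\|^p\bigr)=O\Bigl(1+\sum_{n=1}^N\alpha_n^p\Bigr).
$$

*Proof* For $q\in\operatorname{Fix}W$ we have

$$
\|x_{n+1}-q\|\le\bigl(1-(1-\rho)\alpha_n\bigr)\|x_n-q\|+\alpha_n\bigl(M+\|f(q)-q\|\bigr).
$$

So $(x_n)$ and $(w_n)$ are bounded, and $\|x_{n+1}-Wx_n\|=O(\alpha_n)$. Apply Theorem 4.4 or Theorem 4.7. □

The sum on the right cannot be omitted. Take $W=0$ on $\mathbb R$, $f\equiv1$ and $\alpha_n=(2+(-1)^n)/(4n)$. Then $x_{n+1}=\alpha_n$, and the length is infinite.

### 5.3 Evolution inclusions

Let $B$ be maximal monotone on $H$, let $u_0\in\operatorname{dom}B$, and let $e\in L^1(0,t_*;H)$. Consider

$$
u'(t)+Bu(t)\ni e(t),\qquad u(0)=u_0.\tag{5.1}
$$

We use the following standard fact [6, Chap. 4]. Put $h=t_*/N$, let $\bar e_n$ be the mean of $e$ on $[nh,(n+1)h]$, and define $x_0=u_0$ and $x_{n+1}=J^B_h(x_n+h\bar e_n)$. As $N\to\infty$, the piecewise linear interpolants $u_h$ converge uniformly to the unique mild solution $u$ of (5.1).

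**Theorem 5.3** *Let $B$ be maximal monotone and $\sigma$-angle-bounded, and let $u$ be the mild solution of (5.1).*

1. *If $1<p<\infty$, $e\in L^p(0,t_*;H)$ and $w\in Bu_0$, then $u\in W^{1,p}(0,t_*;H)$ and*
$$
\|u'\|_{L^p}\le C(\sigma,p)\,\|e-w\|_{L^p}.
$$
2. *If $\dim H=d<\infty$, $0\in Bq$ and $e\in L^1(0,\infty;H)$, then the length of $u$ on $[0,\infty)$ is at most $C(\sigma,d)\bigl(\|u_0-q\|+\|e\|_{L^1}\bigr)$.*

*Proof* The mapping $W=J_h^B$ lies in $\mathcal A_\sigma$ for every $h$, and $\|x_{n+1}-Wx_n\|\le h\|\bar e_n\|$.

For statement 1, replace $B$ by $B-w$ and $e$ by $e-w$, so that $u_0\in\operatorname{Fix}W$. Divide (4.11) by $h^{p-1}$ and use Jensen's inequality. This gives $\|u_h'\|_{L^p}\le C(\sigma,p)\|e\|_{L^p}$. Weak compactness in $L^p(0,t_*;H)$ and lower semicontinuity of the norm complete the argument.

For statement 2, Theorem 4.7 bounds the length of $u_h$ independently of $h$ and $t_*$. Length is lower semicontinuous under uniform convergence. □

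Statement 1 extends the $L^2$ regularity of subgradient flows [10] to all $1<p<\infty$ and to angle-bounded operators, for initial values in $\operatorname{dom}B$. Statement 2 extends the rectifiability of convex gradient curves [17, 22] to forced and nonpotential flows.

## 6 Examples

The following examples are exact calculations that delimit the hypotheses. Where convenient we identify $\mathbb R^2$ with $\mathbb C$.

**Example 6.1 (Monotonicity is not enough)** Let $Wz=z/(1+i\varepsilon)$, the resolvent of the monotone operator $z\mapsto i\varepsilon z$. The sequence $x_n=\bigl(|1+i\varepsilon|/(1+i\varepsilon)\bigr)^n$ has errors of modulus at most $\varepsilon^2/2$ and steps of modulus $\varepsilon+o(\varepsilon)$. So, for each $p$, no constant in (1.5) works for all resolvents in the plane.

A single resolvent can even have orbits of infinite length. With $r=|z|$ and $b(r)=\max\{0,1-r^{-2}\}$, let

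$$
B_0(z)=\Bigl(\frac{\sqrt{b(r)}}r+ib(r)\Bigr)z,\qquad B_0(0)=0 .
$$

This mapping is continuous and vanishes on the unit disc. For $r>1$, the symmetric part of its derivative in the polar frame is

$$
\begin{pmatrix}(\sqrt b)'&r^{-2}\\ r^{-2}&\sqrt b/r\end{pmatrix},
$$

which has positive trace and determinant zero. Hence $B_0$ is monotone.

Put $\rho_j=2^{-2^j}$ and $B(z)=\sum_{j\ge1}\rho_j^2B_0(z/\rho_j)$. Then $B$ is continuous and monotone, hence maximal monotone. Its only zero is $0$, and $|B(z)|=o(|z|)$ as $z\to0$. On the annulus $\rho_j/2\le|z|\le\rho_j$, the terms with index at most $j$ vanish. Since $\rho_{j+1}=\rho_j^2$, we have there

$$
B(z)=(\alpha+i\beta)z,\qquad0\le\alpha\le4\rho_j^3,\qquad\tfrac34\rho_j^2\le\beta\le2\rho_j^2 .
$$

Let $z_{n+1}=J_1^Bz_n$ with $z_0\ne0$. Then $z_n\neq0$, $|z_n|$ decreases to $0$, and $|z_{n+1}|/|z_n|\to1$. If $z_{n+1}$ lies in the $j$th annulus, then

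$$
|z_n|-|z_{n+1}|\le\bigl(\alpha+\tfrac12\beta^2\bigr)|z_{n+1}|\le6\rho_j\,|z_n-z_{n+1}| .
$$

The steps ending in this annulus reduce the modulus by $(\frac12-o(1))\rho_j$ in total. Their total length is thus at least $\frac1{12}-o(1)$. The annuli are disjoint, so $\sum_n|z_{n+1}-z_n|=\infty$.

**Example 6.2 (The case $p=1$ fails in infinite dimensions)** On $\ell^2$, let $(Wx)_j=(1-2^{-j})x_j$. This is a gradient step for a convex quadratic function. Start from $(1/j)_{j\ge1}$. Between the iterations $2^j$ and $2^{j+1}$, the $j$th coordinate changes by at least $3/(16j)$. The orbit therefore has infinite length.

**Example 6.3 (Self-adaptive steps and quasipseudocontractions)** On $\mathbb R^2$ take $U=I$, $T=0$ and $A=\operatorname{diag}(1,\varepsilon)$ with $\varepsilon$ small. The step size of [2] with $\tau_n=\frac12$ is $\gamma(x)=\|Ax\|^2/(2\|A^*Ax\|^2)$. Choose $t>0$ with

$$
t^2=\frac{\varepsilon^2(1-3\varepsilon^2)}{3-\varepsilon^2}.
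$$

Then $\gamma=2/(1+\varepsilon^2)$ at all nonzero multiples of $(\pm t,1)$. The iteration $x\mapsto x-\gamma(x)A^*Ax$ has the orbit

$$
x_n=\Bigl(\frac{1-\varepsilon^2}{1+\varepsilon^2}\Bigr)^n\bigl((-1)^nt,\,1\bigr).
$$

Its length is at least $t/(2\varepsilon^2)$, which tends to infinity as $\varepsilon\to0$, although $\|A\|=1$ and $\|x_0\|\to1$. With the fixed step $\gamma=1$, Theorem 4.7 gives a bound independent of $\varepsilon$.

Similarly, $Sz=(1-i\varepsilon)z$ is a Lipschitz quasipseudocontraction. The mapping $(1-\eta)I+\eta S((1-\mu)I+\mu S)$ used in [2] is then multiplication by $1-\eta\mu\varepsilon^2-i\eta(1+\mu)\varepsilon$. For fixed $\eta,\mu>0$, its orbit from $1$ has length at least of order $1/\varepsilon$.

## 7 Conclusion

For fixed-step sweeps of angle-bounded systems with a fixed point, the steps of an iteration are as summable as its errors. We proved this in $\ell^p$ for $1<p<\infty$ in every Hilbert space, and in $\ell^1$ in finite dimensions. It remains true under uncapped inertia satisfying (C). In finite dimensions this gives finite length for cyclic projections and for convex splitting sweeps, and it makes condition (1.4) automatic in the absence of viscosity. We have not determined the best dependence of the length bound on the dimension and on the number of constraints.
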